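\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sv}{sv}
\def\sve{\sv_{\mathrm{ext}}}
\def\HH{\mathrm{H}}
\def\F{\mathrm{F}}
\def\UI{\mathrm{ui}}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bT{\boldsymbol{T}}
\def\scrB{\mathscr{B}}
\def\wtd{\widetilde}
\def\ud{\underline{\delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Li--Truhar--Zhang Variant of\\
Stewart's Perturbation Theorem for SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Truhar, and Zhang extended Stewart's theorem on singular subspaces to all
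unitarily invariant norms. Their theorem applies to perturbations that are small
relative to the gap between two groups of singular values. This paper gives a
short and self-contained proof of all four of its parts, under the same conditions
and with the same constants. No fixed point theorem or Lipschitz estimate is used:
the underlying quadratic equations are solved by a series whose partial sums obey
one scalar inequality. The required bounds for Sylvester equations, including the
one with the constant $\pi/2$, are proved rather than quoted.

\medskip\noindent
{\bf Keywords:} SVD, perturbation, singular subspace, unitarily invariant norm,
Sylvester equation
\end{abstract}

\section{Introduction}\label{sec:intro}
Stewart \cite[Theorem~6.4]{stew} showed that a block diagonal form of a matrix,
such as its SVD, can be restored after a small perturbation, provided that the
singular values of the two blocks are separated. He measured the necessary change
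of bases in the Frobenius norm. Li, Truhar, and Zhang \cite[Theorem~3.1]{ltz}
obtained a variant that admits any unitarily invariant norm. This paper is about
the proof of their theorem.

Let $G$ and $\wtd G=G+E$ be in $\bbC^{m\times n}$, and let $1\le r<\min\{m,n\}$.
Suppose that $U=[U_1,U_2]$ and $V=[V_1,V_2]$ are unitary, that $U_1$ and $V_1$
have $r$ columns, and that
\begin{equation}\label{eq:setup}
U^{\HH}GV=\begin{bmatrix}G_1&0\\0&G_2\end{bmatrix},\qquad
M:=U^{\HH}\wtd GV=\begin{bmatrix}A&E_{12}\\E_{21}&B\end{bmatrix},\qquad
\begin{aligned}A&=G_1+E_{11},\\ B&=G_2+E_{22},\end{aligned}
\end{equation}
with $G_1\in\bbC^{r\times r}$. For a matrix $X$ with $r$ columns put
\[
Q_X=\begin{bmatrix}I&-X^{\HH}\\X&I\end{bmatrix},\qquad
D_X=\begin{bmatrix}(I+X^{\HH}X)^{1/2}&0\\0&(I+XX^{\HH})^{1/2}\end{bmatrix}.
\]
Since $Q_X^{\HH}Q_X=Q_XQ_X^{\HH}=D_X^2$, the matrices
\begin{equation}\label{eq:chkUV}
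\check U=[\check U_1,\check U_2]=UQ_\Gamma D_\Gamma^{-1},\qquad
\check V=[\check V_1,\check V_2]=VQ_\Omega D_\Omega^{-1}
\end{equation}
are unitary for every pair
$(\Gamma,\Omega)\in\scrB:=\bbC^{(m-r)\times r}\times\bbC^{(n-r)\times r}$.
The problem is to find a small pair that makes $\check U^{\HH}\wtd G\check V$
block diagonal.

As in \cite{ltz}, we fix a unitarily invariant norm $\|\cdot\|_{\UI}$ and measure
pairs of matrices by either one of
\begin{subequations}\label{eq:norms}
\begin{align}
\|(X,Y)\|&=\|\diag(X,Y)\|_{\UI},\label{eq:N1}\\
\|(X,Y)\|&=\max\{\|X\|_{\UI},\|Y\|_{\UI}\}.\label{eq:N2}
\end{align}
\end{subequations}
Write $\sv(C)$ for the multiset of singular values of $C\in\bbC^{k\times\ell}$,
and $\sve(C)$ for $\sv(C)$ with $|k-\ell|$ zeros appended. The quantities that
enter the theorem are
\begin{subequations}\label{eq:data}
\begin{gather}
\delta=\min_{\mu\in\sv(G_1),\ \nu\in\sve(G_2)}|\mu-\nu|,\qquad
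\ud=\delta-\|E_{11}\|_2-\|E_{22}\|_2,\\
\varepsilon=\max\{\|E_{12}\|_2,\|E_{21}\|_2\},\qquad
\eta=\|(E_{21},E_{12}^{\HH})\|,
\end{gather}
\end{subequations}
and the constant of \cite[Lemma~3.1]{ltz},
\begin{equation}\label{eq:c}
c=\begin{cases}
1,&\text{if $\sigma_{\min}(G_1)>\sigma_{\max}(G_2)$, or for \eqref{eq:N1}
   with the Frobenius norm},\\
\pi/2,&\text{for \eqref{eq:N1} otherwise},\\
\pi,&\text{for \eqref{eq:N2} otherwise}.
\end{cases}
\end{equation}
The theorem asserts that if $\ud>0$ and $c^2\varepsilon\eta/\ud^2<1/4$, then a
block diagonalizing pair exists whose norm is at most $2c\eta/\ud$. It also gives
a finer bound, formulas for the new diagonal blocks, and estimates for their
singular values and for the new bases. The full statement is
Theorem~\ref{thm:main} below.

The only proof known to us in this generality is the one in \cite{ltz}. It quotes
Stewart's existence theorem for nonlinear equations in a Banach space
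\cite[Theorem~3.1]{stew}, and the bounds for Sylvester equations of Davis and
Kahan \cite{daka} and of Bhatia, Davis, and McIntosh \cite{bdm}. The hypotheses of
Stewart's result, a Lipschitz condition among them, are then verified for each of
the norms \eqref{eq:norms}. For the related problem of invariant subspaces, the
Hermitian theory of Albeverio, Makarov, and Motovilov \cite{amm} and the recent
simplified account of Alam \cite{alam} likewise rest on the contraction principle.

Our goal is a proof that is shorter and yet quotes none of these results. We keep
Stewart's quadratic equations for $(\Gamma,\Omega)$ and the passage to Hermitian
matrices used in \cite{ltz}. The savings come from three places.
\begin{enumerate}[1)]
\item The quadratic equations are solved by an explicit series. One scalar
inequality gives its convergence and the bound together, so neither a fixed point
theorem nor a Lipschitz estimate is needed.
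\item The two norms \eqref{eq:norms} are treated together, through the few
properties they share.
\item One inclusion principle for singular values controls both the gap between
$A$ and $B$ and the singular values of the new diagonal blocks.
\end{enumerate}
Beyond the spectral theorem and the basic properties of unitarily invariant norms,
the only facts we take for granted are the Fourier transform of the Poisson kernel
and the Fourier series of the square wave.

Section~\ref{sec:prelim} contains two preliminary lemmas, and
Section~\ref{sec:main} the theorem and its proof. Section~\ref{sec:disc} records
a corollary and comments on the constants. We conclude in
Section~\ref{sec:concl}.

\smallskip\noindent
{\bf Notation.} The conjugate transpose of $X$ is $X^{\HH}$, and $\|\cdot\|_2$ and
$\|\cdot\|_{\F}$ are the spectral and Frobenius norms. The smallest and largest
elements of $\sv(C)$ are $\sigma_{\min}(C)$ and $\sigma_{\max}(C)$. As in
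\cite{ltz}, $\|\cdot\|_{\UI}$ applies to matrices of all sizes, so that it depends
only on the nonzero singular values, and it equals $\|\cdot\|_2$ on matrices of
rank one. Such a norm is monotone in the singular values and satisfies
$\|X\|_2\le\|X\|_{\UI}$ and $\|PXR\|_{\UI}\le\|P\|_2\|X\|_{\UI}\|R\|_2$
\cite[Chapter~IV]{bhat}.

\section{Preliminaries}\label{sec:prelim}
Both lemmas of this section are known, and we prove them in order to leave nothing
hidden. The first is the Bauer--Fike argument \cite{bafi}, applied to
\[
J(C)=\begin{bmatrix}0&C\\C^{\HH}&0\end{bmatrix}.
\]
This matrix is Hermitian, and $\|J(C)\|_2=\|C\|_2$. By the SVD, its spectrum is the
set $\{\pm\sigma:\sigma\in\sve(C)\}$, whether or not $C$ is square.

\begin{lemma}\label{lm:incl}
Let $C$ and $C'$ have the same size. If $J(C')$ is similar to $J(C)+F$, then each
element of $\sve(C')$ lies within $\|F\|_2$ of an element of $\sve(C)$.
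\end{lemma}

\begin{proof}
Each $\sigma\in\sve(C')$ is an eigenvalue of $J(C)+F$. For a unit eigenvector $x$
we have $\|(J(C)-\sigma I)x\|_2\le\|F\|_2$. Hence the Hermitian matrix $J(C)$ has
an eigenvalue $\lambda$ with $|\sigma-\lambda|\le\|F\|_2$. Now
$|\lambda|\in\sve(C)$, and $\bigl|\sigma-|\lambda|\bigr|\le|\sigma-\lambda|$
because $\sigma\ge0$.
\end{proof}

In the second lemma, the first inequality is from \cite{daka}. The other one, and
the Fourier integral that proves it, are from \cite{bdm}, where the constant is
that of an extremal problem solved by Sz.-Nagy and Strausz (see \cite{nagy}). The
two devices by which we construct the kernel, integration over a family of
exponentials and testing against a square wave, are familiar in $L^1$
approximation; compare \cite{cava}.

\begin{lemma}\label{lm:sylv}
Let $H$ and $K$ be Hermitian matrices whose spectra are at distance at least
$d>0$. If $ZH-KZ=S$, then
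\begin{equation}\label{eq:sylv}
\|Z\|_{\F}\le\frac1d\,\|S\|_{\F},\qquad
\|Z\|_{\UI}\le\frac{\pi}{2d}\,\|S\|_{\UI}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $d=1$ and that $H$ and $K$ are diagonal. Then
$Z_{jk}=S_{jk}/t_{jk}$, where $t_{jk}=H_{kk}-K_{jj}$ and $|t_{jk}|\ge1$. This gives
the first inequality.

For $a>0$, the Poisson kernel $p_a(x)=a/[\pi(a^2+x^2)]$ satisfies
$\int_{\bbR}p_a(x)\cos tx\,dx=e^{-a|t|}$. Therefore
\begin{equation}\label{eq:pois}
\int_{\bbR}\frac{p_a(x)\sin x}{\sinh a}\,\sin tx\,dx
=\frac{e^{-a(t-1)}-e^{-a(t+1)}}{2\sinh a}=e^{-at}\qquad\text{for }t\ge1.
\end{equation}
The series $\sgn(\sin x)=\frac4\pi\sum_{k=1,3,\dots}k^{-1}\sin kx$ converges
everywhere and has uniformly bounded partial sums. By \eqref{eq:pois} and
dominated convergence,
\begin{equation}\label{eq:abs}
\int_{\bbR}\frac{p_a(x)\,|\sin x|}{\sinh a}\,dx
=\frac4\pi\sum_{k=1,3,\dots}\frac{e^{-ak}}{k}.
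\end{equation}
Define the odd function $f(x)=\sin x\int_0^\infty p_a(x)\,da/\sinh a$ for $x\ne0$.
Integrate over $a>0$, first in \eqref{eq:abs} (Tonelli) and then in
\eqref{eq:pois} (Fubini), to get
\[
\int_{\bbR}|f(x)|\,dx=\frac4\pi\sum_{k=1,3,\dots}\frac1{k^2}=\frac\pi2,\qquad
\int_{\bbR}f(x)\sin tx\,dx=\frac1t\quad\text{for }t\ge1.
\]
As $f$ is odd, $\int_{\bbR}f(x)e^{itx}dx=i/t$ whenever $|t|\ge1$. Comparing
entries, we find $iZ=\int_{\bbR}f(x)\,e^{-ixK}Se^{ixH}dx$. The exponentials are
unitary, and the second inequality follows.
\end{proof}

Finally, both norms \eqref{eq:norms} inherit the following properties from
$\|\cdot\|_{\UI}$, for matrices of any compatible sizes:
\begin{subequations}\label{eq:prop}
\begin{gather}
\max\{\|X\|_2,\|Y\|_2\}\le\max\{\|X\|_{\UI},\|Y\|_{\UI}\}
   \le\|(X,Y)\|=\|(Y,X)\|,\label{eq:prop1}\\
\|(PXR,P'YR')\|\le\max\{\|P\|_2,\|P'\|_2\}\,\|(X,Y)\|\,
   \max\{\|R\|_2,\|R'\|_2\}.\label{eq:prop2}
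\end{gather}
\end{subequations}

\section{Main Result}\label{sec:main}
Following Stewart, we look for a solution of
\begin{subequations}\label{eq:ric}
\begin{align}
\Gamma A-B\Omega&=E_{21}-\Gamma E_{12}\Omega,\label{eq:ric1}\\
\Omega A^{\HH}-B^{\HH}\Gamma&=E_{12}^{\HH}-\Omega E_{21}^{\HH}\Gamma.\label{eq:ric2}
\end{align}
\end{subequations}
For $z=(X,Y)$ and $z'=(X',Y')$ in $\scrB$ put
\[
\bT z=(XA-BY,\;YA^{\HH}-B^{\HH}X),\qquad
q(z,z')=(XE_{12}Y',\;YE_{21}^{\HH}X'),\qquad g=(E_{21},E_{12}^{\HH}).
\]
Then \eqref{eq:ric} reads $\bT z=g-q(z,z)$ for $z=(\Gamma,\Omega)$. The map $q$ is
bilinear, and by \eqref{eq:prop}
\begin{equation}\label{eq:q}
\|q(z,z')\|\le\varepsilon\max\{\|X\|_2,\|Y\|_2\}\,\|z'\|
\le\varepsilon\|z\|\,\|z'\|.
\end{equation}
The next lemma deals with the linear part. It is \cite[Lemma~3.1]{ltz}, and its
first case goes back to Wedin \cite{wedi}.

\begin{lemma}\label{lm:T}
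If $\ud>0$, then $\|z\|\le(c/\ud)\|\bT z\|$ for all $z\in\scrB$. In particular,
$\bT$ is invertible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:incl} with $F=J(E_{11})$ and with $F=J(E_{22})$, each element of
$\sv(A)$ is within $\|E_{11}\|_2$ of $\sv(G_1)$, and each element of $\sve(B)$ is
within $\|E_{22}\|_2$ of $\sve(G_2)$. Let $z=(X,Y)$.

If $\sigma_{\min}(G_1)>\sigma_{\max}(G_2)$, it follows that
$\sigma_{\min}(A)-\|B\|_2\ge\ud$. Then \eqref{eq:prop} gives, for either norm,
\[
\|\bT z\|\ge\|(XA,YA^{\HH})\|-\|(BY,B^{\HH}X)\|
\ge\bigl(\sigma_{\min}(A)-\|B\|_2\bigr)\|z\|\ge\ud\,\|z\|.
\]
In general it follows that the spectra of $J(A)$ and $J(B)$ are at distance at
least $\ud$. Apply Lemma~\ref{lm:sylv} to
\[
\begin{bmatrix}X&0\\0&Y\end{bmatrix}J(A)-J(B)\begin{bmatrix}X&0\\0&Y\end{bmatrix}
=\begin{bmatrix}0&XA-BY\\YA^{\HH}-B^{\HH}X&0\end{bmatrix}.
\]
This gives the remaining cases of \eqref{eq:c} for the norm \eqref{eq:N1}. The
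constant $\pi$ for \eqref{eq:N2} follows, because \eqref{eq:N1} lies between
\eqref{eq:N2} and twice \eqref{eq:N2}.
\end{proof}

We can now state and prove the theorem.

\begin{theorem}[{\cite[Theorem~3.1]{ltz}}]\label{thm:main}
Let $G$ and $\wtd G$ be as in \eqref{eq:setup}, fix one of the norms
\eqref{eq:norms}, and define $\ud$, $\varepsilon$, $\eta$, and $c$ by
\eqref{eq:data} and \eqref{eq:c}. Suppose that
\[
\ud>0\quad\text{and}\quad\kappa:=\frac{c^2\varepsilon\eta}{\ud^2}<\frac14 .
\]
Then the following statements hold.
\begin{enumerate}[{\rm (a)}]
\item The equations \eqref{eq:ric} have a solution $(\Gamma,\Omega)\in\scrB$ with
\begin{equation}\label{eq:rho}
\|(\Gamma,\Omega)\|\le\rho:=\frac{2}{1+\sqrt{1-4\kappa}}\,\frac{c\eta}{\ud}
=\frac{1+\sqrt{1-4\kappa}}{1-2\kappa+\sqrt{1-4\kappa}}\,\frac{c\eta}{\ud}.
\end{equation}
Here $\rho\le2c\eta/\ud$, with strict inequality unless $\eta=0$.

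\item With $\check U$ and $\check V$ as in \eqref{eq:chkUV}, we have
$\check U^{\HH}\wtd G\check V=\diag(\check G_1,\check G_2)$, where
\begin{subequations}\label{eq:chkG}
\begin{align}
\check G_1&=(I+\Gamma^{\HH}\Gamma)^{1/2}(A+E_{12}\Omega)
              (I+\Omega^{\HH}\Omega)^{-1/2}\label{eq:G1a}\\
          &=(I+\Gamma^{\HH}\Gamma)^{-1/2}(A+\Gamma^{\HH}E_{21})
              (I+\Omega^{\HH}\Omega)^{1/2},\label{eq:G1b}\\
\check G_2&=(I+\Gamma\Gamma^{\HH})^{1/2}(B-E_{21}\Omega^{\HH})
              (I+\Omega\Omega^{\HH})^{-1/2}\label{eq:G2a}\\
          &=(I+\Gamma\Gamma^{\HH})^{-1/2}(B-\Gamma E_{12})
              (I+\Omega\Omega^{\HH})^{1/2}.\label{eq:G2b}
\end{align}
\end{subequations}
Thus $\sv(\wtd G)$ is the multiset union of $\sv(\check G_1)$ and
$\sv(\check G_2)$.

\item For $i=1,2$, each element of $\sve(\check G_i)$ lies within
$\|E_{ii}\|_2+\varepsilon\rho$ of an element of $\sve(G_i)$. In particular,
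\begin{align*}
\sigma_{\min}(\check G_1)&\ge\sigma_{\min}(G_1)-\|E_{11}\|_2-2c\,\varepsilon\eta/\ud,\\
\sigma_{\max}(\check G_2)&\le\sigma_{\max}(G_2)+\|E_{22}\|_2+2c\,\varepsilon\eta/\ud,
\end{align*}
and $\sv(\check G_1)$ is at distance at least $\ud\sqrt{1-4\kappa}$ from
$\sve(\check G_2)$.

\item The columns of
\[
\check U_1=(U_1+U_2\Gamma)(I+\Gamma^{\HH}\Gamma)^{-1/2},\qquad
\check V_1=(V_1+V_2\Omega)(I+\Omega^{\HH}\Omega)^{-1/2}
\]
span the left and right singular subspaces of $\wtd G$ that belong to
$\sv(\check G_1)$. Moreover,
\[
\|\check U_1-U_1\|_{\UI}\le\|\Gamma\|_{\UI},\qquad
\|\check V_1-V_1\|_{\UI}\le\|\Omega\|_{\UI},
\]
and both right-hand sides are at most $\|(\Gamma,\Omega)\|\le2c\eta/\ud$.
\end{enumerate}
\end{theorem}

Item (c) is slightly stronger than in \cite{ltz}, where it consists of the two
displayed inequalities.

\begin{proof}
(a) The two expressions in \eqref{eq:rho} agree because
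$(1+\sqrt{1-4\kappa})^2=2(1-2\kappa+\sqrt{1-4\kappa})$. The number
$\tau=2/(1+\sqrt{1-4\kappa})<2$ satisfies $\tau=1+\kappa\tau^2$, and so
$\rho=\tau c\eta/\ud$ satisfies
\begin{equation}\label{eq:scalar}
\rho=\frac c{\ud}\,(\eta+\varepsilon\rho^2).
\end{equation}
We use Cauchy's method of majorants, a classical tool of analytic perturbation
theory \cite[Section~II.3]{kato}. Define
\[
z_0=\bT^{-1}g,\qquad z_{k+1}=-\bT^{-1}\sum_{i+j=k}q(z_i,z_j),\qquad
s_k=\|z_0\|+\dots+\|z_k\|.
\]
By Lemma~\ref{lm:T} and \eqref{eq:q}, we have $s_0\le c\eta/\ud\le\rho$ and
\[
s_{k+1}\le\frac c{\ud}\Bigl(\eta+\varepsilon\sum_{i+j\le k}\|z_i\|\,\|z_j\|\Bigr)
\le\frac c{\ud}\,(\eta+\varepsilon s_k^2).
\]
By \eqref{eq:scalar} and induction, $s_k\le\rho$ for all $k$. So $z=\sum_kz_k$
converges absolutely and $\|z\|\le\rho$. Summing the recursion gives
$\bT z=g-\sum_{i,j}q(z_i,z_j)=g-q(z,z)$. Take $(\Gamma,\Omega)=z$.

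(b) We have the two identities
\begin{align*}
MQ_\Omega&=Q_\Gamma\,\diag(A+E_{12}\Omega,\;B-E_{21}\Omega^{\HH}),\\
Q_\Gamma^{\HH}M&=\diag(A+\Gamma^{\HH}E_{21},\;B-\Gamma E_{12})\,Q_\Omega^{\HH}.
\end{align*}
Indeed, in each of them the diagonal blocks agree trivially, the $(2,1)$ block is
\eqref{eq:ric1}, and the $(1,2)$ block is the conjugate transpose of
\eqref{eq:ric2}. Insert them in turn into
$\check U^{\HH}\wtd G\check V=D_\Gamma^{-1}Q_\Gamma^{\HH}MQ_\Omega D_\Omega^{-1}$.
As $Q_\Gamma^{\HH}Q_\Gamma=D_\Gamma^2$ and $Q_\Omega^{\HH}Q_\Omega=D_\Omega^2$, the
first yields \eqref{eq:G1a} and \eqref{eq:G2a}, and the second yields
\eqref{eq:G1b} and \eqref{eq:G2b}.

(c) Let $P_i$ and $R_i$ be the $i$th diagonal blocks of $D_\Gamma$ and $D_\Omega$,
and let $W_i=\diag(P_i,R_i)$. The off-diagonal blocks of
$W_i^{-1}J(\check G_i)W_i$ are $P_i^{-1}\check G_iR_i$ and
$(P_i\check G_iR_i^{-1})^{\HH}$. Hence \eqref{eq:chkG} says that
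$W_i^{-1}J(\check G_i)W_i=J(G_i)+J(E_{ii})+F_i$, where
\[
F_1=\begin{bmatrix}0&E_{12}\Omega\\E_{21}^{\HH}\Gamma&0\end{bmatrix},\qquad
F_2=-\begin{bmatrix}0&E_{21}\Omega^{\HH}\\E_{12}^{\HH}\Gamma^{\HH}&0\end{bmatrix}.
\]
By \eqref{eq:prop1}, $\|F_i\|_2\le\varepsilon\rho$, and Lemma~\ref{lm:incl} gives
the first assertion. The two inequalities follow from $\rho\le2c\eta/\ud$. The
distance in question is at least $\ud-2\varepsilon\rho$, and
$2\varepsilon\rho=(1-\sqrt{1-4\kappa})\,\ud/c$ with $c\ge1$.

(d) The first assertion follows from (b), since $\sv(\check G_1)$ and
$\sve(\check G_2)$ are disjoint by (c). Next, $U_1$ and $\check U_1$ have
orthonormal columns and $U_1^{\HH}\check U_1=(I+\Gamma^{\HH}\Gamma)^{-1/2}$. In the
positive semidefinite order, therefore,
\[
(\check U_1-U_1)^{\HH}(\check U_1-U_1)
=2I-2(I+\Gamma^{\HH}\Gamma)^{-1/2}\preceq\Gamma^{\HH}\Gamma,
\]
because $(1+x)^{-1/2}\ge1-x/2$ for $x\ge0$. So the singular values of
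$\check U_1-U_1$ are bounded by the corresponding ones of $\Gamma$, and
$\|\check U_1-U_1\|_{\UI}\le\|\Gamma\|_{\UI}$. The same argument applies to
$\check V_1$, and \eqref{eq:prop1} gives the last assertion.
\end{proof}

\section{Discussions}\label{sec:disc}
The series $\sum_kz_k$ is defined without reference to a norm. Thus all choices of
norm for which the conditions of Theorem~\ref{thm:main} hold lead to the same pair
$(\Gamma,\Omega)$. In fact, a condition in the spectral norm alone gives a bound in
every unitarily invariant norm. For Hermitian matrices, related estimates are
provided by the $\sin2\Theta$ theorems in \cite{daka,seel}.

\begin{corollary}\label{cor:all}
In the setting of \eqref{eq:setup} and \eqref{eq:data}, let $c_0=1$ if
$\sigma_{\min}(G_1)>\sigma_{\max}(G_2)$, and $c_0=\pi/2$ otherwise. If $\ud>0$ and
$\kappa_0:=(c_0\varepsilon/\ud)^2<1/4$, then \eqref{eq:ric} has a solution such
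that, for all unitarily invariant norms simultaneously,
\[
\|\diag(\Gamma,\Omega)\|_{\UI}\le\frac{2}{1+\sqrt{1-4\kappa_0}}\,
\frac{c_0}{\ud}\,\|\diag(E_{21},E_{12}^{\HH})\|_{\UI}.
\]
\end{corollary}

\begin{proof}
Let $\tau=2/(1+\sqrt{1-4\kappa_0})$. Theorem~\ref{thm:main}, for \eqref{eq:N1} with
the spectral norm, gives a solution $z=(\Gamma,\Omega)$ with
$\max\{\|\Gamma\|_2,\|\Omega\|_2\}\le\tau c_0\varepsilon/\ud$. For any norm of the
form \eqref{eq:N1} we have $c\le c_0$. Hence Lemma~\ref{lm:T} and the first
inequality in \eqref{eq:q} give $\|z\|\le(c_0/\ud)\|g\|+\tau\kappa_0\|z\|$. It
remains to note that $1-\tau\kappa_0=1/\tau$.
\end{proof}

We close this section with two remarks on the constant $c$.

\begin{remark}
The only analytic ingredient of our proof is the second inequality in
\eqref{eq:sylv}. It cannot be bypassed, because the theorem implies its spectral
norm case. Let $H$, $K$, $Z$, and $S$ be as in Lemma~\ref{lm:sylv}. After a common
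shift, $H$ and $K$ are positive definite. Take $G_1=H$, $G_2=K$, $E_{11}=0$,
$E_{22}=0$, and $E_{21}=E_{12}^{\HH}=hS$ with a small $h>0$. A solution of
\eqref{eq:ric} that satisfies \eqref{eq:rho} is $O(h)$, and hence equals
$h(Z,Z)+O(h^3)$. Dividing \eqref{eq:rho} by $h$ and letting $h\to0$ gives
$\|Z\|_2\le\pi\|S\|_2/(2d)$.
\end{remark}

\begin{remark}
The constants \eqref{eq:c} are those with which the theorem is stated in
\cite{ltz}. Item~5) of \cite[Remark~3.1]{ltz} suggests in passing that $c=1$ is also
always allowed for \eqref{eq:N2} with the Frobenius norm. That is not so. Take
$G_1=\diag(0,2)$, $G_2=1$, $E_{11}=0$, $E_{22}=0$, $E_{21}=[0,h]$, and
$E_{12}^{\HH}=[h,0]$, so that $\ud=1$ and $\eta=h$. Every solution of order $h$ has
$\Gamma=h[-1,\,2/3]+O(h^3)$, and so $\|\Gamma\|_{\F}=\sqrt{13}\,h/3+O(h^3)$. With
$c=1$, the bound \eqref{eq:rho} would be $h+O(h^3)$.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}
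We have proved the theorem of Li, Truhar, and Zhang in full, for both of their
norms on pairs and both of their separation assumptions. The nonlinear part of the
argument is the scalar relation \eqref{eq:scalar}, of which the bound in
\eqref{eq:rho} is a root. The linear part is a triangle inequality when the singular
values of $G_1$ exceed those of $G_2$, and Lemma~\ref{lm:sylv} otherwise. The rest
follows from two block identities, Lemma~\ref{lm:incl}, and one Gram matrix. Under
the same conditions, the argument also shows that the two groups of perturbed
singular values remain separated, even when they interlace.

\end{document}
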